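# Iterated Convex Extensions and an Undecidable Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We repeat transfinitely Barbet's extension of a convex function $f$ by limits along segments, and we study the function $f_\infty$ at which the process stops. Let $f$ be a decreasing limit of lower semi-continuous convex functions on a separable Banach space, and let $K$ be a compact convex subset of the affine hull of its domain. We prove that $f_\infty$ always has the same supremum on $K$ as on the extreme points of $K$ if and only if all $\mathbf\Delta^1_2$ sets of reals are Lebesgue measurable. Likewise, $f_\infty$ is always universally measurable if and only if all $\mathbf\Sigma^1_2$ sets of reals are Lebesgue measurable. Both properties are therefore independent of ZFC, if ZFC is consistent. This already holds for the zero function on increasing countable unions of compact convex subsets of $\ell^2$.

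**Keywords:** convex function, extension, algebraic closure, extreme point, projective set.

**AMS Classification:** 52A07, 46A55, 03E15, 03E35.

## 1 Extensions by iterated processes

Let $X$ be a separable real Banach space, $C\subset X$ a nonempty convex set and $f:C\to\mathbb R$ a convex function, with the value $+\infty$ outside $C$. Barbet [1] extends $f$ by taking lower limits along the sequences of a prescribed class.

If all sequences are allowed, the result is the lower semi-continuous (l.s.c.) hull of $f$, and a second application changes nothing. This hull is measurable. By the Krein–Milman theorem it also obeys the *maximum principle*: its supremum on a compact convex set $K$ equals its supremum on the set $ext(K)$ of extreme points.

If only the class $\mathcal S_0$ of sequences lying on a segment is allowed, the result can sometimes be extended again. We ask whether the function at which this repetition stops still has these two properties. Theorems 9 and 10 give the answers. This section contains their positive halves.

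For a function $g:X\to[-\infty,+\infty]$ with convex epigraph $epi(g)$, the process associated with $\mathcal S_0$ reads
$$\widehat g(x)=\inf_{v\in X}\ \lim_{t\downarrow0}g(x+tv),$$
where the limits exist by convexity. We write $dom(g)=\{g<+\infty\}$ and define
$$f_0=f,\qquad f_{\alpha+1}=\widehat{f_\alpha},\qquad f_\alpha=\inf_{\beta<\alpha}f_\beta\ \ (\alpha\text{ limit}),\qquad f_\infty=f_{\omega_1}.$$

Let $\mathbb N=\{1,2,\dots\}$. For a convex set $A$, the points which belong to $A$ or are linearly accessible from it form the convex set
$$lin(A)=\{x:\ \exists v\ \ \forall k\in\mathbb N,\ \ x+v/k\in A\},$$
which lies in the affine hull $aff(A)$. We call $A$ *algebraically closed* if $lin(A)=A$. The iterates $lin^\alpha(A)$ are defined by taking unions at limit ordinals. Membership in $lin(A)$ involves only countably many points of $A$. Hence $acl(A):=lin^{\omega_1}(A)$ is the smallest algebraically closed convex set containing $A$. If $f=0$ on $C$, then $f_\alpha$ is $0$ on $lin^\alpha(C)$ and $+\infty$ elsewhere.

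The sets $lin^\alpha(A)$ go back to Nikodým [10] and Klee [8], whose algebraic constructions show that the iteration can have any length up to $\omega_1$. Our concern is what it does to topologically simple data.

As in [1], $f$ is *algebraically lower semi-continuous* (a.l.s.c.) if it is l.s.c. on each segment contained in $C$. For such a function every step is an extension of the previous ones.

**Proposition 1** *Each $f_\alpha$ is convex, $epi(f_\infty)=acl(epi(f))$ and $\widehat{f_\infty}=f_\infty$. If $f$ is a.l.s.c., then $f_\infty>-\infty$ and $f_\infty=f_\alpha$ on $dom(f_\alpha)$ for every $\alpha$.*

*Proof.* Let $g$ be convex and $\widehat g(x)<r$. There is $v$ such that $g(x+tv)<r$ for all $t\in\,]0,1]$. Convex combinations of two such segments show that $\widehat g$ is convex. We also get $(x,r)\in lin(epi(g))$, whence the second of the inclusions
$$lin(epi(g))\subset epi(\widehat g)\subset lin^2(epi(g));$$
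the first is immediate. At a limit ordinal, $epi(f_\alpha)$ lies between $U=\bigcup_{\beta<\alpha}epi(f_\beta)$ and $lin(U)$. By induction, $lin^\alpha(epi(f))\subset epi(f_\alpha)\subset acl(epi(f))$. This proves the first assertions.

Let $f$ be a.l.s.c., and suppose that $f_\alpha=f$ on $C$. Given $a\in aff(C)$, choose $c,d\in C$ and $\theta\in\,]0,1[$ with $d=\theta a+(1-\theta)c$. Since $f(c)$ and $f(d)$ are finite, $f_\alpha(a)>-\infty$. For $x\in C$ and $t\in\,]0,1]$,
$$f(x+t(d-x))\le\theta f_\alpha(x+t(a-x))+(1-\theta)f(x+t(c-x)).$$
Both values of $f$ tend to $f(x)$ as $t\downarrow0$, so $\lim_{t\downarrow0}f_\alpha(x+t(a-x))\ge f(x)$. As $dom(f_\alpha)\subset aff(C)$, we get $f_{\alpha+1}=f$ on $C$. By induction, $f_\infty=f$ on $C$ and $f_\infty>-\infty$.

Suppose finally that $f_\infty=f_\alpha$ on $dom(f_\alpha)$, and that $x+v/k\in dom(f_\alpha)$ for all $k$. By convexity of $f_\infty$,
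$$f_{\alpha+1}(x)\le\lim_{t\downarrow0}f_\alpha(x+tv)=\lim_{t\downarrow0}f_\infty(x+tv)\le f_\infty(x).\tag{1}$$
This applies to every $x\in dom(f_{\alpha+1})$. A second induction, whose limit steps are immediate, ends the proof. □

Write $]x,a]=\{(1-t)x+ta:0<t\le1\}$. The main theorems of [1] assume that $C$ has a *regular point*, that is, a point $a\in C$ with $]x,a]\subset C$ for all $x\in lin(C)$. This hypothesis makes iteration unnecessary. The same is true when $C$ is *CS-closed* in the sense of Jameson [5], meaning that it contains the sum of every convergent convex series of its points. Convex $G_\delta$ subsets of $X$ are CS-closed [3].

**Proposition 2** *If $f$ is a.l.s.c., and if $C$ has a regular point or is CS-closed, then $f_\infty=\widehat f$.*

*Proof.* Let $x_k=x+v/k\in lin(C)$ for all $k$. We claim that some $a\in C$ satisfies $]x_k,a]\subset C$ for all $k$. A regular point does. In the other case, choose $a_k$ with $]x_k,a_k]\subset C$, and let $a=\sum\varepsilon_ka_k$, where $\varepsilon_k>0$, $\sum\varepsilon_k=1$ and $\sum\varepsilon_k\|a_k\|<\infty$. Then $a\in\varepsilon_ka_k+(1-\varepsilon_k)C$, which gives the claim.

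For $k\ge2$ we obtain $x+(v+a-x)/k=(1-1/k)x_{k-1}+a/k\in C$. Thus $lin(C)$ is algebraically closed, and so it contains $dom(f_\infty)$. Now apply (1) with $\alpha=0$. □

For general domains we need some descriptive set theory. A subset of a Polish space is $\mathbf\Sigma^1_2$ if it is a continuous image of a coanalytic set. It is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$.

Let $Seq$ be the set of finite sequences in $\mathbb N$. We write $|s|$ for the length of $s$, $s^\frown k$ for $s$ followed by $k$, and $b|n$ for the first $n$ terms of a sequence $b$. A *tree* is a nonempty subset of $Seq$ closed under initial segments. It is *well-founded* if it has no infinite branch. We use the following facts from [7].

- **(D1)** Analytic sets are universally measurable. An analytic subset of a product of two Polish spaces has a universally measurable selector defined on its projection (21.10, 18.1).
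- **(D2)** A $\mathbf\Sigma^1_2$ subset of such a product has a selector, defined on its projection, whose graph is $\mathbf\Sigma^1_2$ (38.7).
- **(D3)** The ranks of the trees in an analytic family of well-founded trees have a countable upper bound (31.2).
- **(D4)** Each atomless Borel probability on a Polish space is carried by a Borel isomorphism to Lebesgue measure on $I=[0,1]$ (17.41).

Consider the two statements

- **(Σ)** every $\mathbf\Sigma^1_2$ subset of $I$ is Lebesgue measurable;
- **(Δ)** every $\mathbf\Delta^1_2$ subset of $I$ is Lebesgue measurable.

By (D4), each implies that the sets of the corresponding class are universally measurable in every Polish space.

**Proposition 3** *Let $A\subset X$ be convex and analytic.*

*(i) The set $lin^\alpha(A)$ is analytic for $\alpha<\omega_1$, and $acl(A)$ is $\mathbf\Sigma^1_2$.*

*(ii) Assume (Δ). If a Borel probability $\mu$ is concentrated on a Borel set $Y\subset acl(A)$, then $\mu(lin^\alpha(A))=1$ for some $\alpha<\omega_1$.*

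*Proof.* (i) Analytic sets are stable under continuous preimages, countable intersections, projections and countable unions. This gives the first assertion.

Let $\Omega$ be the Polish space of pairs formed by a tree $T$ and a family $(x_s,v_s)_{s\in Seq}$ in $X\times X$. Let $R\subset\Omega$ consist of the pairs for which $T$ is well-founded and each $s\in T$ satisfies
$$x_s\in A\qquad\text{or}\qquad\forall k\in\mathbb N,\ \ s^\frown k\in T\ \text{ and }\ x_{s^\frown k}=x_s+v_s/k .$$
The set $R$ is the intersection of a coanalytic set and an analytic set, so it is $\mathbf\Sigma^1_2$.

By induction on $\alpha$, each point of $lin^\alpha(A)$ is the label $x_\emptyset$ of some member of $R$. Conversely, by induction on the rank, a node $s$ of rank $\alpha$ in a member of $R$ satisfies $x_s\in lin^{\alpha+1}(A)$. Thus $acl(A)$ is a continuous image of $R$.

(ii) By (D2) there is a map $\tau:Y\to R$ with $\mathbf\Sigma^1_2$ graph such that $\tau(x)$ has root label $x$. For a Borel set $U\subset\Omega$, both $\tau^{-1}(U)$ and its complement $(X\setminus Y)\cup\tau^{-1}(\Omega\setminus U)$ are $\mathbf\Sigma^1_2$. By (Δ), $\tau$ is $\mu$-measurable. It is therefore Borel on a Borel set $Y'\subset Y$ of full measure. The trees occurring in $\tau(Y')$ form an analytic family, so (D3) gives $Y'\subset lin^\alpha(A)$ for some countable $\alpha$. □

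We call a convex set *$\sigma$-closed* if it is the union of an increasing sequence of closed convex sets. We call $f$ *$\sigma$-closed* if it is the pointwise limit on $X$ of a decreasing sequence of l.s.c. convex functions $g_n:X\to\,]-\infty,+\infty]$. In that case $A=\bigcup_n epi(g_n)$ is $\sigma$-closed and $A\subset epi(f)\subset lin(A)$, so that
$$epi(f_\infty)=acl(A),\qquad aff(A)=aff(C)\times\mathbb R.\tag{2}$$

The next result is a form of Jensen's inequality for the countable stages. It needs no additional axiom. Its first two steps adapt the convex series technique of [5] and Grothendieck's factorization argument.

**Proposition 4** *Let $A\subset X$ be a $\sigma$-closed convex set and $K\subset aff(A)$ a compact convex set. If a Borel probability $\mu$ on $K$ is concentrated on $lin^\alpha(A)$ for some $\alpha<\omega_1$, then its barycenter belongs to $acl(A)$.*

*Proof.* Write $A$ as an increasing union of nonempty bounded closed convex sets $A_m$. In $X\times\mathbb R$ put
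$$Q_m=\{t(x,1):x\in A_m,\ 0\le t\le2^m\},\qquad B_m=Q_m-Q_m,\qquad Q=\bigcup_mQ_m,\qquad D=acl(Q).$$
The sets $Q_m$ are bounded, closed and convex, they contain $0$, and $2Q_m\subset Q_{m+1}$. Each $lin^\beta(Q)$ is a convex cone contained in $Q-Q=\bigcup_mB_m$.

We have $(x,1)\in lin^\beta(Q)$ iff $x\in lin^\beta(A)$. This follows by induction on $\beta$, because for large $k$ the point $(x,1)+(v,r)/k$ is a positive multiple of $(x+(v-rx)/(k+r),1)$. So it suffices to prove that $\int(x,1)\,d\mu(x)\in D$.

*Step 1: if $m$ is fixed and $y\in D+\varepsilon B_m$ for all $\varepsilon>0$, then $y\in D$.*

There are $c_i\in Q_m$ with $y+4^{-i}c_i\in D$. Put $c=\sum_{i\ge1}2^{-i}c_i$. Since $c-2^{-i}c_i\in Q_m$,
$$y+2^{-i}c=(y+4^{-i}c_i)+2^{-i}(c-2^{-i}c_i)\in D$$
for all $i$. Hence $y\in lin(D)=D$.

*Step 2: $K'=K\times\{1\}$ lies in some $B_m$.*

The set $B_m$ is bounded, symmetric and stable under countable convex combinations. Its span $E_m$, normed by its gauge, is thus a Banach space continuously included in $X\times\mathbb R$. The same holds for the span $E$ of the compact set $conv(K'\cup-K')$.

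Since $K\subset aff(A)$, we have $E\subset\bigcup_mE_m$. By Baire's theorem some $E\cap E_m$ is nonmeager in $E$. This intersection is complete for the sum of the two norms. The open mapping theorem then shows that $E$ is continuously included in $E_m$. So $K'$ lies in a multiple of $B_m$, and hence in some $B_{m'}$.

*Step 3: for $\beta<\omega_1$ and every $m$, each $\mu$-measurable map $\xi$ with values almost everywhere in $lin^\beta(Q)\cap B_m$ satisfies $\int\xi\,d\mu\in D$.*

By (D1), $\xi$ is almost everywhere a difference of two measurable maps into $Q_m$. Thus $\int_G\xi\,d\mu\in\mu(G)B_m$ for every measurable set $G$. By Step 1, it is enough to find measurable sets $G_l$ such that
$$\mu(G_l)\to1\qquad\text{and}\qquad\int_{G_l}\xi\,d\mu\in D.$$
We argue by induction on $\beta$. If $\beta=0$, take $G_l=\{\xi\in Q_l\}$. If $\beta$ is the limit of an increasing sequence of smaller ordinals $\beta_l$, take $G_l=\{\xi\in lin^{\beta_l}(Q)\}$. This set is measurable by Proposition 3(i), and the induction hypothesis applies to $1_{G_l}\xi$.

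Let $\beta=\delta+1$ and $y\in lin^\beta(Q)$. Choose $v$ with $y+v/k\in lin^\delta(Q)$ for all $k$. Then $v=q-q'$ with $q,q'\in Q$, and adding $q'/k$ gives $y+q/k\in lin^\delta(Q)$. By (D1) there is therefore a measurable map $\eta$ into $Q$ such that, almost everywhere, $\xi+\eta/k\in lin^\delta(Q)$ for all $k$.

Take $G_l=\{\eta\in Q_l\}$. The map $1_{G_l}(\xi+\eta/k)$ has its values almost everywhere in $lin^\delta(Q)\cap B_{\max(l,m)+1}$. Hence
$$\int_{G_l}\xi\,d\mu+\frac1k\int_{G_l}\eta\,d\mu\in D\qquad(k\in\mathbb N).$$
As $D$ is algebraically closed, $\int_{G_l}\xi\,d\mu\in D$. This completes the induction.

By Step 2, we may apply Step 3 to $\xi(x)=(x,1)$. □

## 2 Measurability and the maximum principle

We now construct $\sigma$-closed convex sets whose algebraic closures encode arbitrary $\mathbf\Sigma^1_2$ sets. They will show that (Σ) and (Δ) are exactly the axioms needed.

Let $Z=\{0,1\}^{\mathbb N}$, and let $\pi:Z\to I$ be the first coordinate of a fixed continuous map of $Z$ onto $I^2$. A $\mathbf\Sigma^1_2$ subset of $I$ is the projection of a coanalytic subset of $I^2$. It is therefore of the form $\pi(W)$ with $W\subset Z$ coanalytic.

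Fix a coanalytic set $W\subset Z$ and put $N=Z\setminus W$. The tree representation of analytic sets [7, §25] provides clopen sets $H_s\subset Z$, $s\in Seq$, such that
$$H_\emptyset=Z,\qquad H_{s^\frown k}\subset H_s,\qquad N=\bigcup_{b\in\mathbb N^{\mathbb N}}\bigcap_nH_{b|n}.$$
After shifting the first index we may assume that $H_{(1)}=H_{(2)}=\emptyset$. Write $r\le s$ if $|r|=|s|$ and $r_k\le s_k$ for all $k$, and put
$$F_s=\bigcup_{r\le s}H_r,\qquad F^b=\bigcap_nF_{b|n}.$$
Each $F_s$ is clopen, and König's lemma gives $N=\bigcup_bF^b$. Moreover, every finite positive measure $\nu$ on $Z$ satisfies
$$\inf_b\ \nu(N\setminus F^b)=0.\tag{3}$$
This is the classical capacitability argument. Let $N_s$ be the union of the sets $\bigcap_nH_{b|n}$ over all $b$ with $b_k\le s_k$ for $k\le|s|$. Then $N_s$ is an analytic subset of $F_s$, $N_\emptyset=N$, and $N_{s^\frown k}$ increases to $N_s$ as $k\to\infty$. Given $\varepsilon>0$, we can choose the terms of $b$ successively so that $\nu(N\setminus N_{b|n})<\varepsilon$ for all $n$. The sets $N_{b|n}$ decrease, so $\nu(N\setminus F^b)\le\varepsilon$.

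Let $M(\cdot)$ denote the finite signed Borel measures and $Prob(\cdot)$ the probabilities. We work in the vector space
$$V=M(I)\times M(Z)\times c_{00}(\mathbb N^2).$$
Its last factor consists of the finitely supported matrices $u=(u_{jk})$, with rows $u_j$. We regard $V$ as a linear subspace of $\ell^2$ through the injective linear map that gives $(\lambda,\nu,u)$ the coordinates
$$2^{-n}\int t^n\,d\lambda(t)\quad(n\ge0),\qquad 2^{-n}\nu(U_n)\quad(n\ge1),\qquad 2^{-j-k}u_{jk}\quad(j,k\ge1),$$
where $(U_n)$ enumerates the clopen subsets of $Z$. On bounded sets of measures this map is weak\*-to-norm continuous. In particular
$$K_I=Prob(I)\times\{0\}\times\{0\}$$
is compact and convex. Its extreme points form the continuous curve $\gamma(t)=(\delta_t,0,0)$, $t\in I$. Neither $K_I$ nor $\gamma$ depends on $W$.

Let $u^{j,s}$ be the matrix whose $j$-th row is $(1/s_1,\dots,1/s_{|s|},0,0,\dots)$ and whose other rows vanish. We define
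$$x(\mu,j,s)=(\pi_*\mu,\ \mu/j,\ u^{j,s}),\qquad L_{j,s}=\{x(\mu,j,s):\mu\in Prob(Z),\ \mu(F_s)=0\},$$
$$A_W=conv\Big(\bigcup_{j\in\mathbb N,\ s\in Seq}L_{j,s}\Big).$$
Each $L_{j,s}$ is compact and convex, possibly empty. Hence $A_W$ is the union of an increasing sequence of compact convex sets.

**Proposition 5** *We have $K_I\subset aff(A_W)$, and $\gamma(t)\in acl(A_W)$ for every $t\in\pi(W)$.*

*Proof.* Let $\mu\in Prob(Z)$. Since $F_{(1)}=F_{(2)}=\emptyset$, the affine hull of $A_W$ contains
$$x(\mu,j,\emptyset)=2x(\mu,j,(2))-x(\mu,j,(1)).$$
It therefore contains $(\pi_*\mu,0,0)=2x(\mu,2,\emptyset)-x(\mu,1,\emptyset)$. As $\pi_*$ maps $Prob(Z)$ onto $Prob(I)$, the first assertion follows.

Fix $z\in W$ and $j\in\mathbb N$, and call $s$ *bad* if $x(\delta_z,j,s)\notin acl(A_W)$. If $s$ is bad, then $z\in F_s$. Moreover some $s^\frown k$ is bad, because $x(\delta_z,j,s^\frown k)=x(\delta_z,j,s)+v/k$ with $v$ independent of $k$. If $\emptyset$ were bad, we would thus obtain $b$ with $z\in F^b\subset N$, which is impossible. Consequently
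$$\gamma(\pi(z))+(0,\delta_z,0)/j=x(\delta_z,j,\emptyset)\in acl(A_W)$$
for every $j$, and so $\gamma(\pi(z))\in acl(A_W)$. □

To show that other points are never reached, we build a convex function which the process leaves unchanged. Put
$$\mathcal B=\{\pi_*\mu:\ \mu\in M(Z),\ \mu\ge0,\ \mu(N)=0\}.$$

**Proposition 6** *There is a convex function $h:\ell^2\to\,]-\infty,+\infty]$ with $\widehat h=h$ such that:*

*(i) $h\le0$ on $acl(A_W)$, and $h\le1$ on $K_I$;*

*(ii) $h(\lambda,0,0)>0$ for every $\lambda\in Prob(I)\setminus\mathcal B$;*

*(iii) $h(\gamma(t))=1$ for every $t\in I\setminus\pi(W)$.*

*Proof.* The set $\mathcal B$ is a convex cone, stable under countable sums of finite total mass. It contains every finite positive measure that is absolutely continuous with respect to one of its members, since $\rho\cdot\pi_*\mu=\pi_*((\rho\circ\pi)\mu)$. For $\lambda\ge0$ in $M(I)$ put
$$d(\lambda)=\lambda(I)-\sup\{\lambda'(I):\lambda'\in\mathcal B,\ \lambda'\le\lambda\}.$$
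Then $0\le d(\lambda)\le\lambda(I)$ and $d$ is positively homogeneous. It is additive by the Riesz decomposition property.

If $d(\lambda)=0$, take $\lambda_n\in\mathcal B$ with $\lambda_n\le\lambda$ and $\lambda_n(I)\to\lambda(I)$. Then $\lambda\ll\sum2^{-n}\lambda_n$, so $\lambda\in\mathcal B$. If $t\notin\pi(W)$, no positive multiple of $\delta_t$ lies in $\mathcal B$, so $d(\delta_t)=1$.

For $\nu\ge0$ in $M(Z)$ and a finitely supported sequence $w\ge0$, define
$$\varphi(\nu,w)=\inf_{b\in\mathbb N^{\mathbb N}}\Big(\nu(N\setminus F^b)+\sum_kb_kw_k\Big).$$
This function is finite, nonnegative and concave, and $\varphi(\nu,0)=0$ by (3). On the cone $V^+$ of nonnegative triples put
$$h(\lambda,\nu,u)=d(\lambda)-\sum_{j\ge1}\varphi(j\nu,u_j),$$
where only finitely many terms are nonzero. Put $h=+\infty$ elsewhere. Then $h$ is convex.

The cone $V^+$ meets each line in a closed set. On a segment with both ends in $V^+$, the function $d$ is affine, and a row that vanishes at both ends contributes nothing to the sum. Each of the finitely many remaining terms is an infimum of affine functions, hence upper semi-continuous on the segment. Thus $h$ is l.s.c. on every line, that is, $\widehat h=h$.

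Since $h(\lambda,0,0)=d(\lambda)$, we have (ii), (iii) and the bound on $K_I$.

Let $x(\mu,j,s)\in L_{j,s}$, $n=|s|$ and $b\in\mathbb N^{\mathbb N}$. If $b_k>s_k$ for some $k\le n$, then $\sum_{k\le n}b_k/s_k>1\ge\mu(N)$. Otherwise $F^b\subset F_{b|n}\subset F_s$, so $\mu(N\setminus F^b)=\mu(N)$. It follows that
$$\varphi\big(\mu,(u^{j,s})_j\big)\ge\mu(N)\ge d(\pi_*\mu),$$
where the last inequality holds because $\pi_*(1_W\mu)\in\mathcal B$. Hence $h\le0$ on $L_{j,s}$. The set $\{h\le0\}$ is convex and algebraically closed, so it contains $acl(A_W)$. □

We also attach a bounded function to $W$. On $C_W=conv(A_W\cup K_I)$ put
$$f^W(x)=\inf\{r\in[0,1]:x\in(1-r)A_W+rK_I\}.$$
Replace $A_W$ in this formula by nonempty compact convex sets $A_n$ increasing to it. The resulting functions decrease to $f^W$, and their epigraphs are the closed convex sets
$$conv\big((A_n\times\{0\})\cup(K_I\times\{1\})\big)+\{0\}\times\mathbb R_+ .$$
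So $f^W:C_W\to[0,1]$ is convex and $\sigma$-closed. By Proposition 6(i) and convexity, $h\le f^W$. The process preserves order and fixes both $h$ and the constant $0$. Together with Proposition 1, this gives
$$\max(h,0)\le f^W_\infty\le f^W,\qquad f^W_\infty=0\ \text{ on }acl(A_W).\tag{4}$$

**Theorem 7** *For a set $P\subset I$ the following are equivalent.*

*(i) $P$ is $\mathbf\Sigma^1_2$.*

*(ii) $P=\gamma^{-1}(acl(A))$, where $A$ is the union of an increasing sequence of compact convex subsets of $\ell^2$.*

*(iii) There is a $\sigma$-closed convex function $f:C\to[0,1]$, with $K_I\subset C\subset\ell^2$, such that $f_\infty\circ\gamma$ equals $0$ on $P$ and $1$ on $I\setminus P$.*

*Proof.* If $P=\pi(W)$ with $W$ coanalytic, take $A=A_W$ and $f=f^W$, and use Propositions 5 and 6 together with (4). Conversely, each of (ii) and (iii) implies (i) by Proposition 3(i) and (2). □

In particular $acl(A)$ may be neither analytic nor coanalytic. The iteration then needs all $\omega_1$ steps. For a representation of $\mathbf\Sigma^1_2$ sets by another sequential notion, the pointwise limits of subsequences, see Becker [2].

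If finite convex combinations replace measures, the construction describes all relatively compact sections.

**Theorem 8** *Let $B\subset\ell^2$ be convex and relatively compact. There is a $\sigma$-compact convex set $A\subset\ell^2\times\ell^2$ with $B=\{y:(y,0)\in acl(A)\}$ if and only if $B$ is algebraically closed and $\mathbf\Sigma^1_2$.*

*Proof.* Necessity follows from Proposition 3(i). For sufficiency we may assume that $B\ne\emptyset$. As before, $B=p(W)$ for a continuous map $p:Z\to cl(B)$ and a coanalytic set $W\subset Z$. Let $A$ be the convex hull of the points
$$(p(z),\ \delta_z/j,\ u^{j,s}),\qquad j\in\mathbb N,\ s\in Seq,\ z\in Z\setminus F_s,$$
where the last two components are embedded in $\ell^2$ as above. It is the convex hull of a $\sigma$-compact set, hence $\sigma$-compact. The proof of Proposition 5 gives $B\times\{0\}\subset acl(A)$.

For $z\in N$ choose $b^z$ with $z\in F^{b^z}$. For finitely supported $\nu\ge0$ and $u\ge0$ put
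$$\Phi_z(\nu,u)=\sum_j\min\Big(j\,\nu(\{z\}),\ \sum_kb^z_ku_{jk}\Big).$$
Let $D$ be the set of triples $(y,\nu,u)$, with such $\nu$ and $u$, for which $y$ is a convex combination
$$y=r_0y_0+\sum_{z\in N}r_z\,p(z),\qquad y_0\in B,\qquad r_z\le\Phi_z(\nu,u).$$
Here $r_z=0$ outside the support of $\nu$. The set $D$ is convex because each $\Phi_z$ is concave. It contains the generators of $A$. Indeed, for $z\in W$ we take $r_0=1$. For $z\in N\setminus F_s$ we have $b^z_k>s_k$ for some $k\le|s|$, so we may take $r_z=1$.

We check that $D$ is algebraically closed. Suppose that $(y,\nu,u)+v/n\in D$ for all $n$. The measures and matrices occurring in these triples have their supports in fixed finite sets. So $\nu$ and $u$ are nonnegative and finitely supported, and each $\Phi_z$ is continuous along the segment.

Choose a representation for each $n$, using one fixed point $y_0$ whenever $r_0=0$. All the points $y_0$ then lie in a single finite-dimensional section of $B$. This section is bounded and algebraically closed, hence compact. Along a subsequence the points $y_0$ and all the coefficients converge, which shows that $(y,\nu,u)\in D$.

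Thus $acl(A)\subset D$. Finally, $(y,0,0)\in D$ forces $r_0=1$, and so $y\in B$. □

We can now answer the two questions of Section 1.

**Theorem 9** *The following are equivalent.*

*(i) Statement (Σ) holds.*

*(ii) For every convex function $f$ with analytic epigraph on a separable Banach space, $f_\infty$ is universally measurable.*

*(iii) For every union $A$ of an increasing sequence of compact convex subsets of $\ell^2$, the set $acl(A)$ is universally measurable.*

*Proof.* By Propositions 1 and 3(i), the sublevel sets of $f_\infty$ are $\mathbf\Sigma^1_2$. So (i) implies (ii). Taking $f=0$ on $A$, we see that (ii) implies (iii). Finally, apply (iii) to the image of Lebesgue measure under $\gamma$; Theorem 7 then gives (i). □

Since $\sigma$-closed functions are Borel and include those used for (iii), statement (ii) may equally be restricted to them.

**Theorem 10** *The following are equivalent.*

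*(i) Statement (Δ) holds.*

*(ii) For every separable Banach space, every $\sigma$-closed convex function $f:C\to\mathbb R$ and every nonempty compact convex set $K\subset aff(C)$,*
$$\sup_Kf_\infty=\sup_{ext(K)}f_\infty .$$

*(iii) The same equality holds in the special case where $X=\ell^2$, $0\le f\le1$ on $C$, and $K\subset C$.*

*(iv) Whenever $A$ is the union of an increasing sequence of compact convex subsets of $\ell^2$ and $K\subset aff(A)$ is compact and convex,*
$$ext(K)\subset acl(A)\quad\Longrightarrow\quad K\subset acl(A).$$

*Proof.* Assume (i). Let $r$ be a real upper bound of $f_\infty$ on $ext(K)$, and take $A$ as in (2). The compact convex set $K\times\{r\}$ lies in $aff(A)$, and its extreme points form a $G_\delta$ subset of $acl(A)$. By Choquet's theorem [11], each point $(x,r)$ with $x\in K$ is the barycenter of a probability concentrated on these extreme points. By Proposition 3(ii), this probability is concentrated on $lin^\alpha(A)$ for some $\alpha<\omega_1$. Proposition 4 gives $(x,r)\in acl(A)$, that is, $f_\infty(x)\le r$. This proves (ii).

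Statements (iii) and (iv) are special cases of (ii), the latter with $f=0$ on $A$.

Assume now that (i) fails, and let $P\subset I$ be a nonmeasurable $\mathbf\Delta^1_2$ set. Choose coanalytic sets $W_0,W_1\subset Z$ with $\pi(W_0)=P$ and $\pi(W_1)=I\setminus P$. Put $W=W_0\cup W_1$. Since $\pi(W)=I$, Proposition 5 and (4) give
$$K_I\subset aff(A_W),\qquad ext(K_I)\subset acl(A_W),\qquad f^W_\infty=0\ \text{ on }ext(K_I).$$

Let $\lambda$ be Lebesgue measure on $I$. We claim that $\lambda\notin\mathcal B$. Otherwise $\lambda=\pi_*\mu$ for a probability $\mu$ with $\mu(W)=1$. Coanalytic sets are $\mu$-measurable, so there are $\sigma$-compact sets $S_i\subset W_i$ with $\mu(S_0\cup S_1)=1$. The $\sigma$-compact sets $\pi(S_0)\subset P$ and $\pi(S_1)\subset I\setminus P$ then have a union of full measure. This makes $P$ measurable, a contradiction.

Proposition 6 now gives $h(\lambda,0,0)>0$. The point $(\lambda,0,0)$ of $K_I$ therefore lies outside $acl(A_W)$, and $f^W_\infty(\lambda,0,0)>0$ by (4). Both (iii) and (iv) fail. □

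In (iii) the function $f$ is not assumed to be a.l.s.c., so the process may lower its values on $C$. Statement (iv) concerns the zero function, for which every step is an extension.

If either of two hypotheses in (iv) is weakened, the statement becomes false in ZFC.

- The inclusion $K\subset aff(A)$ cannot be dropped. With $(e_n)$ the usual basis of $\ell^2$, the set $conv(\{0\}\cup\{e_n/n:n\in\mathbb N\})$ is algebraically closed and contains the extreme points of its compact closure, but it is not closed.
- It is not enough for $A$ to be convex and $\sigma$-compact. Take $A=conv\big((\gamma(I)\times\{0\})\cup(K_I\times[1,2])\big)$ and $K=K_I\times\{0\}$. The mass of the atomless part of a measure is an affine function on $K_I$ (Choquet's example, see [11]). Its epigraph is algebraically closed and contains $A$, but it does not contain $K$.

Gödel showed that (Δ) fails if $V=L$ (see [6, Chapter 25]). Martin and Solovay [9] showed that (Σ) follows from Martin's axiom together with the negation of the continuum hypothesis. Each of these assumptions is consistent relative to ZFC. Moreover, by a theorem of Judah and Shelah [4], (Δ) holds exactly when, for every real $a$, there is a random real over $L[a]$. We obtain:

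**Corollary 11** *If ZFC is consistent, then each statement listed in Theorems 9 and 10 is independent of ZFC. The maximum principle of Theorem 10(ii) holds if and only if, for every real $a$, there is a random real over $L[a]$.*
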